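# Dynamic Gradient Quantization over Long Horizons Takes Θ(dκ^{1/3} log(1/ε)) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Dynamic Quantization Problem of Yan, Huang, Lan and Song asks how many bits workers must send so that a server reaches error $\epsilon$ within $T$ rounds. For smooth, strongly convex objectives with dimension $d$ and condition number $\kappa$, quantized accelerated methods use order $d\sqrt\kappa\log(1/\epsilon)$ bits. We solve the problem up to a universal constant for high dimension and long horizons. The answer is polynomially smaller: $\Theta(d\kappa^{1/3}\log(1/\epsilon))$ bits, for all $T$ from quasi-polynomial in $d$ up to $\exp(cd/\kappa^{4/3})$. Polynomial horizons come within a factor $d^{\alpha}$ of this cost, for any $\alpha>0$. Sampling noise lengthens the required horizon but does not change the cost. The lower bound covers all quantizers, update rules and adaptive bit allocations. The upper bound rests on the fact that a worker who knows the server's quantization noise can remove its effect on the gradient without communicating. For nonsmooth convex objectives, the same techniques give the optimal $1/\sqrt T$ error with $O(d\sqrt T+T\log T)$ bits, where memoryless quantizers need order $dT$.

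## I. Introduction

In quantized distributed SGD, a server broadcasts a model, and workers describe their gradients at that model with a limited number of bits. Yan et al. [1] proposed treating the bit counts of all rounds as design variables. Their Dynamic Quantization Problem (DQP) minimizes the total number of bits, given a horizon $T$ and a target error $\epsilon$. They solved a relaxation that fixes the quantizer and the update rule and replaces the error by an upper bound.

The unrelaxed problem has a natural candidate answer. A first-order method needs about $\sqrt\kappa\log(1/\epsilon)$ gradients, and a useful description of a gradient takes about $d$ bits. If the product were always necessary, dynamic allocation could gain only a constant factor over a well-designed fixed-bit method. We show that it is not always necessary. A long horizon, in which most rounds receive no bits, reduces the exponent of $\kappa$ from $1/2$ to $1/3$.

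Our contributions are the following.

- We give a protocol that uses $O(d\kappa^{1/3}\log(1/\epsilon))$ bits under the assumptions of [1] (Theorem 1).
- We prove a matching lower bound for all protocols, valid for horizons far beyond the dimension (Theorem 2). Together these results solve the DQP for long horizons (Theorem 3).
- We obtain the corresponding tight costs for smooth convex objectives, $d\epsilon^{-1/3}$, and for Lipschitz convex objectives, $d\epsilon^{-2/3}$ (Theorem 4).
- For Lipschitz objectives in high dimension, we reduce the cost from $d/\epsilon^2$ to $d/\epsilon$ while keeping the optimal $O(1/\epsilon^2)$ rounds (Theorem 5).

## II. Related Work

Combining QSGD [2] with acceleration [3] gives order $d\sqrt\kappa\log(1/\epsilon)$ bits for exact gradients. The factor $\sqrt\kappa$ is necessary within a class of methods that treat an unbiased compressor as a black box [4]. Precision schedules for SGD are optimized in [1], [5]. For unrestricted protocols, volume arguments give only $\Omega(d\log(1/\epsilon))$ [6], [7].

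Stronger lower bounds are known when each gradient is encoded separately [8], [9]. The closest is due to Menart and Nikolov [10]. For Lipschitz objectives and $\Gamma$ bits per minibatch, they prove that $\Omega(\min\{d/(\epsilon^2\Gamma),\,d/\log(1/\epsilon)\})$ oracle calls are needed. Our lower bound allows the encoder to remember all gradients, and allows far more than $d$ calls.

The exponent $2/3$ behind our bounds appears in acceleration with a ball oracle [11] and in parallel optimization [12], [13]. The parallel methods reweight Gaussian samples and use $\tilde O(d^{1/3}\epsilon^{-2/3})$ batches. Sending one vector per batch would cost about $d^{4/3}\epsilon^{-2/3}$ bits. We remove the extra factor $d^{1/3}$.

Several of our tools come from earlier work.

- Simulating a noisy channel by rejection sampling is due to [14]. Compression noise is used as smoothing in [15], [16].
- Extrapolating in a noise level is the idea of SIMEX [17]. We combine it with the reweighting of [12], [13].
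- Our inner method combines primal averaging [18], [19] with elastic coupling [20].
- Our hard function uses Nemirovski's chain [21], smoothing as in [22], and a wall inspired by [12].

## III. Problem Formulation

A server and $W$ workers minimize $F:\mathbb R^d\to\mathbb R$, where $d\ge2$. The minimizer is $x^*$ and the minimum is $F^*$. We use the assumptions of [1].

**Assumption 1 (Stochastic gradients).** At a point $x$, each worker obtains an independent $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2 (Objective).** $F$ is $L$-smooth and $\mu$-strongly convex, and $F(0)-F^*\le\Delta$. We write $\kappa=L/\mu$ and assume $\epsilon\le\Delta/3$.

A *protocol* runs for rounds $t=0,\dots,T-1$. In round $t$, the server broadcasts a point $x_t$, computed from earlier messages and a shared random seed. The workers obtain stochastic gradients at $x_t$. They reply with a binary string, which may depend on everything they have seen and on private randomness. After the last round, the server outputs $x_T$.

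The strings allowed in a round form a prefix-free set determined by the seed and the earlier messages. This set may contain only the empty string, in which case the round is *silent*. Thus message lengths may depend on the data, but silence carries no information. The *cost* of a protocol is a cap on the total length of the workers' messages, valid for all observations. Cutting off messages at a cap preserves the prefix-free property.

As in [1], broadcasts are free, and workers access $F$ only at the broadcast points. Without the second condition, one worker could solve the problem alone and send the answer. The value of the DQP is

$$B^*(T,\epsilon)=\text{the least cost such that }\ \Pr[F(x_T)-F^*\le\epsilon]\ge\tfrac23\ \text{ on every instance.}$$

Throughout, $c,C>0$ are universal constants that may change from line to line. We write $\mathcal G=\mathcal N(0,I/d)$ and $F_M(y)=\mathbb E_{w\sim\mathcal G}F(y+Mw)$.

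## IV. Optimal Dynamic Quantization

One worker runs an optimization method privately, and the server follows its iterates up to Gaussian noise. We need a quantizer whose noise is Gaussian, a way to recover the gradient at the noiseless iterate, and a method whose iterates are cheap to follow. All proofs are in the appendices.

### A. Gaussian Quantization

**Lemma 1 (Gaussian quantizer).** For $\tau>0$ and $\delta\in(0,1)$, there is a prefix-free quantizer $\mathcal Q_\tau$, using fresh shared randomness, with the following properties for every input $m$. The output $\mathcal Q_\tau[m]$ is known to both parties. Its law is within total variation distance $\delta$ of that of $m+\tau w$, where $w\sim\mathcal G$. The message has at most
$$C\big(d\|m\|^2/\tau^2+\ln(2/\delta)\big)\ \text{ bits.}$$

We call $\|m\|^2/\tau^2$ the *load* of the message. A message with small load uses much less than one bit per coordinate. An *ideal* quantizer returns exactly $m+\tau w$ with a fresh $w$.

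### B. Removing Quantization Noise from the Gradient

Suppose that the worker wants $\nabla F_M(y)$, while the server holds $\tilde y=y+\theta Mx$ with $x\sim\mathcal G$. The worker knows $x$. In $P$ silent rounds, the server broadcasts the points

$$\tilde y+M\sqrt{1-\theta^2}\,w_a=y+MX_a,\qquad X_a=\theta x+\sqrt{1-\theta^2}\,w_a,\tag{1}$$

with independent $w_1,\dots,w_P\sim\mathcal G$. Let $g^{(a)}$ be the stochastic gradients observed there.

Let $\pi_r(\cdot\mid x)$ be the density of $rx+\sqrt{1-r^2}\,w$. Fix an integer $J\ge1$ and the nodes $r_l=\theta\big(1+\frac{l}{4Jd}\big)$ for $0\le l\le J$. The worker computes

$$\hat g=\frac1P\sum_{a=1}^Pg^{(a)}\sum_{l=0}^J\lambda_l\frac{\pi_{r_l}(X_a\mid x)}{\pi_\theta(X_a\mid x)},\qquad \lambda_l=\prod_{l'\ne l}\frac{r_{l'}}{r_{l'}-r_l}.\tag{2}$$

**Lemma 2 (Extrapolation to zero noise).** Let $y$ be fixed, let $0<\theta\le1/8$, and suppose $\mathbb E\|\nabla F(y+Mw)\|^4\le G^4$. Then
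$$\big(\mathbb E\|\hat g-\nabla F_M(y)\|^2\big)^{1/2}\le\underbrace{(4\theta)^{J+1}G}_{\text{quantization}}+\underbrace{(28d)^J\sqrt{2(G^2+\sigma^2)/P}}_{\text{sampling}}.$$

The expectation includes $x$, and this is essential. Reweighting alone corrects an arbitrary displacement only up to length about $M/\sqrt d$. Lemma 2 corrects a *random* displacement whose length is a constant fraction of $M$. Both error terms can be reduced by spending rounds instead of bits.

### C. A Trajectory That Is Cheap to Follow

The protocol works in stages, each of which halves the error. A stage has public points $o,y_0$ and public numbers $D,G$ and $M\le R$. We assume that $F$ is convex and that the following hold.

- **(S1)** $\|x^*-o\|\le R$.
- **(S2)** $F(x+v)-F^*\le2[F(x)-F^*]+\frac D{64}\big(1+\|v\|^2/M^2\big)$ for all $x,v$.
- **(S3)** $F(y_0)-F^*\le D$ and $\|y_0-o\|\le2R$. Also, $\mathbb E\|\nabla F(y+Mw)\|^4\le G^4$ whenever $\|y-o\|\le2R$.

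Given a real parameter $N\ge96$, set
$$k=\big\lceil(144GR/D)^2+3N\big\rceil,\quad\beta=\frac Nk,\quad\gamma=\frac{96}k,\quad\eta=\frac{48R^2}{kD}.\tag{3}$$
Then $\gamma\le\beta\le1/3$ and $\eta G\sqrt k\le R/3$.

Let $\Pi$ be the projection onto the ball of radius $R$ about $o$. The worker starts from $z_1=c_1=o$. For $i=1,\dots,k$, it uses a gradient estimate $g_i$ at $y_i$ in the recursion
$$\begin{aligned}y_i&=(1-\gamma)y_{i-1}+\gamma z_i,& p_i&=z_i-c_i,\\ z_{i+1}&=\Pi(z_i-\beta p_i-\eta g_i),\qquad& c_{i+1}&=c_i+\beta p_i.\end{aligned}\tag{4}$$

**Lemma 3 (Error and motion).** Assume (S1) and (S2), and let $\bar y=\frac1k\sum_{i=1}^ky_i$. For arbitrary vectors $g_i$,
$$\frac{96R^2}D[F(\bar y)-F^*]+\beta\sum_{i=1}^k\|p_i\|^2\le6R^2+\frac{2R^2}D[F(y_0)-F^*]+\mathcal E,$$
where $\mathcal E=2\eta^2\sum_i\|g_i\|^2-2\eta\sum_i\langle g_i-\nabla F_M(y_i),z_i-x^*\rangle$.

The second term on the left says that $z_i$ stays close to the slowly moving point $c_i$. This makes the velocity of $y_i$ predictable.

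The server keeps estimates $\tilde c_i=c_i+\zeta_i$ and $\tilde y_i=y_i+\xi_i$. The worker knows the errors $\zeta_i$ and $\xi_i$. Put $c_0=o$, $p_0=0$ and $\tau=\sqrt{1-(1-\beta)^2}$. Draw $\zeta_0\sim RN^{-1/2}\mathcal G$ and $\xi_0\sim RN^{-3/2}\mathcal G$ from the shared seed. In step $i$, two messages produce
$$\begin{aligned}\tilde c_i&=\tilde c_{i-1}+\mathcal Q_{\tau RN^{-1/2}}\big[\beta(p_{i-1}-\zeta_{i-1})\big],\\ \tilde y_i&=(1-\gamma)\tilde y_{i-1}+\gamma\tilde c_i+\mathcal Q_{\tau RN^{-3/2}}\big[\gamma(p_i-\zeta_i)-(\beta-\gamma)\xi_{i-1}\big].\end{aligned}\tag{5}$$

**Lemma 4 (Tracking).** With ideal quantizers, $\zeta_i\sim RN^{-1/2}\mathcal G$ and $\xi_i\sim RN^{-3/2}\mathcal G$ for all $i$. Both depend only on $\zeta_0,\xi_0$ and the quantizers' noise vectors. The total load of (5) is at most
$$\frac{C\beta N}{R^2}\sum_{i=0}^k\big(\|p_i\|^2+\|\zeta_i\|^2+N^2\|\xi_i\|^2\big).$$

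Together, Lemmas 3 and 4 give tracking error $RN^{-3/2}$ for a total load of $O(N)$, however large $k$ is. Lemma 2 tolerates a tracking error of order $M$, so $N\approx(R/M)^{2/3}$ suffices. Under Assumption 2 we may take $R/M\approx\sqrt\kappa$, which gives $N\approx\kappa^{1/3}$.

### D. The Algorithm and Its Communication Cost

> **Algorithm 1: One stage**
>
> **Input:** stage data, order $J$, failure probability $\delta$.
>
> Set $Z=d^{3/2}/\delta$, $\ \theta=Z^{-1/J}/1000$, $\ N=(R/(\theta M))^{2/3}$, and $P=\lceil2(28d)^{2J}(1+\sigma^2/G^2)(Z/\theta)^2\rceil$. Use (3), and use Lemma 1 with accuracy $\delta/(6k)$.
>
> For $i=1,\dots,k$:
> 1. **Worker:** compute $y_i,p_i$ and send the two messages in (5).
> 2. **Server:** broadcast the $P$ points (1) around $\tilde y_i$. These rounds are silent.
> 3. **Worker:** compute $\hat g_i$ by (2), draw a private $w_i'\sim\mathcal G$, and apply (4) with $g_i=\hat g_i+Gw_i'$.
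>
> **Output:** $\hat x=\frac1k\sum_{i=1}^k\tilde y_i$. If the messages reach $CdN$ bits, stop and output $y_0$.

The private noise in line 3 masks the remaining dependence of the trajectory on the quantization noise. This allows Lemma 2 to be applied at every step.

**Lemma 5 (One stage).** Assume (S1)–(S3) and $\delta\le1/3$. Let $Q=\max\{GR/D,R/M\}$ and suppose $d\ge CQ^2\ln(d/\delta)$. Algorithm 1 uses at most $Cd(R/M)^{2/3}(d/\delta)^{1/J}$ bits and $d^{CJ}\delta^{-5}(1+\sigma^2/G^2)$ rounds. With probability at least $1-\delta$,
$$F(\hat x)-F^*\le D/2\qquad\text{and}\qquad\|\hat x-\bar y\|\le M/500.$$

**Theorem 1 (Upper bound).** Let $S=\lceil\log_2(\Delta/\epsilon)\rceil$ and $\delta\le1/3$, and suppose $d\ge C\kappa^2\ln(dS/\delta)$. Under Assumptions 1 and 2, for every integer $J\ge1$, some protocol reaches error $\epsilon$ with probability at least $1-\delta$ using at most
$$Cd\kappa^{1/3}S\,(dS/\delta)^{1/J}\ \text{ bits}\qquad\text{and}\qquad d^{CJ}(S/\delta)^6\Big(1+\frac{\sigma^2}{L\epsilon}\Big)\ \text{ rounds.}$$

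### E. A Matching Lower Bound

**Theorem 2 (Lower bound).** Suppose $d\ge C\kappa^{4/3}\ln(dT)$ and $d\ge\kappa^{1/3}\ln(\Delta/\epsilon)$. Then
$$B^*(T,\epsilon)\ge c\,d\kappa^{1/3}\ln(\Delta/\epsilon).$$
This holds even if the workers cooperate and observe exact gradients and function values.

The hard function hides a chain of about $\kappa^{1/3}\ln(\Delta/\epsilon)$ random directions. The workers see the next direction only after the server has broadcast a point well aligned with the current one. Describing such a point takes $\Omega(d)$ new bits each time.

Taking $J=\lceil\ln d\rceil$ and $\delta=1/3$ in Theorem 1 gives our main result.

**Theorem 3 (Solution of the DQP for long horizons).** Suppose $d\ge C\kappa^2\ln d$ and $d\ge\kappa^{1/3}\ln(\Delta/\epsilon)$. For every $W\ge1$, every $\sigma\ge0$, and every horizon with
$$d^{C\ln d}\Big(1+\frac{\sigma^2}{L\epsilon}\Big)\le T\le\exp\big(cd/\kappa^{4/3}\big),$$
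we have
$$B^*(T,\epsilon)=\Theta\big(d\,\kappa^{1/3}\log(\Delta/\epsilon)\big).$$

## V. Discussions

### A. Objectives without Strong Convexity

In this subsection and the next, Assumption 2 is replaced by convexity and $\|x^*\|\le R$. Gradients may be subgradients.

**Theorem 4 (Convex objectives).** For $G$-Lipschitz objectives, put $K=GR/\epsilon$. For $L$-smooth objectives, put $K=\sqrt{LR^2/\epsilon}$ and $G=5LR$. Suppose $K\ge300$, $d\ge CK^4\ln d$, and
$$d^{C\ln d}(1+\sigma^2/G^2)\le T\le\exp(cd/K^{8/3}).$$
In both cases, $B^*(T,\epsilon)=\Theta(dK^{2/3})$.

### B. Saving Bits without Extra Rounds

For nonsmooth objectives, tracking alone gives a polynomial saving.

**Theorem 5 (Optimal rate with vanishing precision).** Suppose that the stochastic subgradients satisfy $\mathbb E\|g\|^2\le G^2$, and let $K=GR/\epsilon\ge2$. In every dimension, some protocol reaches error $\epsilon$ with probability at least $2/3$ using $T=O(K^2)$ rounds, one subgradient per round, and
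$$O(dK+K^2\log K)\ \text{ bits.}$$

A quantizer applied to each subgradient separately needs $\Omega(d)$ bits per round to keep the rate $GR/\sqrt T$ [8], [9]. With memory at the worker, an average of $O(d/\sqrt T+\log T)$ bits per round is enough.

### C. Dynamic versus Fixed Allocation

The fixed-bit schemes considered in [1] send at least one bit per coordinate in every round. For large $d$ and small $\epsilon$, even randomized methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$ gradients [23]. Every such scheme therefore costs $\Omega(d\sqrt\kappa\log(1/\epsilon))$ bits. In the range of Theorem 3, the best dynamic scheme saves a factor $\Omega(\kappa^{1/6})$ over all of them.

Yan et al. also ask whether precision should rise or fall during training. In this range, spending the same number of bits on each halving of the error is optimal up to a constant.

### D. Limitations

The results concern communication and are not meant as practical algorithms. Theorem 1 needs many rounds, and the quantizer of Lemma 1 may need a long search. For polynomial horizons, our bounds differ by a factor $d^{O(1/J)}$. We do not determine $B^*$ for short horizons, and we do not prove that the cost in Theorem 5 is optimal.

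## VI. Conclusion

For high dimension and long horizons, the value of the Dynamic Quantization Problem is $\Theta(d\kappa^{1/3}\log(\Delta/\epsilon))$. The server does not need to learn the gradients. It only needs to follow a predictable trajectory up to random noise, which the worker can remove from its observations. No quantizer, update rule or bit allocation improves on this by more than a constant factor.

## Appendix A: Proof of Lemma 1

Let $P_0$ and $P_m$ be the laws of $\tau w$ and $m+\tau w$. Put $\rho=dP_m/dP_0$, $a=d\|m\|^2/\tau^2$ and $A=2e^a/\delta$. Since $\mathbb E_{P_m}\rho=e^a$, Markov's inequality gives
$$\int\min\{\rho,A\}\,dP_0\ge1-P_m(\rho>A)\ge1-\delta/2.$$

The seed supplies independent samples from $P_0$. The worker accepts each with probability $\min\{1,\rho/A\}$ and sends the index of the first accepted sample. An accepted sample has density at least $\min\{\rho,A\}$ with respect to $P_0$. Its law is therefore within $\delta/2$ of $P_m$.

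Each trial succeeds with probability at least $1/(2A)$. If the first $\lceil2A\ln(2/\delta)\rceil$ trials all fail, the worker sends the index 1. This has probability at most $\delta/2$. The Elias gamma code is prefix-free and uses at most $2\log_2i+1$ bits for index $i$, which gives the stated length. ∎

## Appendix B: Proof of Lemma 2

**Bias.** Let $f(v)=\nabla F(y+Mv)$, and let $f=\sum_{n\ge0}f_n$ be its orthogonal Hermite decomposition under $\mathcal G$. Then $f_0=\nabla F_M(y)$ and $\sum_n\mathbb E\|f_n\|^2\le G^2$. Mehler's formula states that $\int f(X)\pi_r(X\mid x)\,dX=\sum_nr^nf_n(x)$. Hence
$$\mathbb E[\hat g\mid x]=\sum_ne_nf_n(x),\qquad e_n=\sum_l\lambda_lr_l^n.$$

The number $e_n$ is the value at $0$ of the polynomial interpolating $r\mapsto r^n$ at the nodes. Thus $e_0=1$, and $e_n=0$ for $1\le n\le J$. For $n>J$, the interpolation remainder formula and $r_J\le2\theta$ give
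$$|e_n|\le\binom n{J+1}r_J^{\,n-J-1}\prod_lr_l\le(2r_J)^n\le(4\theta)^{J+1}.$$
By orthogonality, the conditional bias has $L^2$ norm at most $(4\theta)^{J+1}G$.

**Variance.** For $0\le r\le1/4$,
$$\partial_r\ln\pi_r(X\mid x)=d\left[\frac{r+\langle x,X-rx\rangle}{1-r^2}-\frac{r\|X-rx\|^2}{(1-r^2)^2}\right]\le d\big(1+\|x\|^2+\|X\|^2\big).$$
We have $0\le r_l-\theta\le1/(32d)$. Each ratio $\rho_l=\pi_{r_l}/\pi_\theta$ is therefore at most $\exp\big((1+\|x\|^2+\|X\|^2)/32\big)$. Both $x$ and $X_a$ have law $\mathcal G$, so Cauchy–Schwarz gives
$$\mathbb E\rho_l^4\le e^{1/8}\,\mathbb Ee^{\|x\|^2/4}=e^{1/8}\big(1-\tfrac1{2d}\big)^{-d/2}\le2.$$
A second application gives $\mathbb E\rho_l^2\|g^{(a)}\|^2\le2(G^2+\sigma^2)$. Moreover,
$$\sum_l|\lambda_l|\le\sum_l\frac{(5Jd)^J}{l!\,(J-l)!}=\frac{(10Jd)^J}{J!}\le(28d)^J.$$
The $P$ summands of (2) are independent given $x$. This yields the sampling term. ∎

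## Appendix C: Proofs of Lemmas 3 and 4

**Lemma 3.** Let $\Phi_i=\|z_i-x^*\|^2+\|c_i-x^*\|^2$. Expanding the squares gives
$$\|z_i-\beta p_i-x^*\|^2+\|c_{i+1}-x^*\|^2=\Phi_i-2\beta(1-\beta)\|p_i\|^2.$$
The projection does not increase the distance to $x^*$. Using $2\eta\beta\langle g_i,p_i\rangle\le\eta^2\|g_i\|^2+\beta^2\|p_i\|^2$ and $\beta\le1/3$, we get
$$\Phi_{i+1}\le\Phi_i-\beta\|p_i\|^2-2\eta\langle g_i,z_i-x^*\rangle+2\eta^2\|g_i\|^2.$$
Summing over $i$ gives
$$2\eta\sum_i\langle\nabla F_M(y_i),z_i-x^*\rangle+\beta\sum_i\|p_i\|^2\le2R^2+\mathcal E.\tag{6}$$

Since $z_i=y_i+\frac{1-\gamma}\gamma(y_i-y_{i-1})$, convexity gives
$$\langle\nabla F_M(y_i),z_i-x^*\rangle\ge F_M(y_i)-F_M(x^*)+\tfrac{1-\gamma}\gamma\big[F_M(y_i)-F_M(y_{i-1})\big].$$
Because $F_M\ge F\ge F^*$, the right sides sum to at least
$$k[F(\bar y)-F_M(x^*)]-[F_M(y_0)-F^*]/\gamma.$$
By (S2), $F_M(x^*)-F^*\le D/32$ and $F_M(y_0)-F^*\le2[F(y_0)-F^*]+D/32$. Substitute these into (6), using $2\eta k=96R^2/D$ and $2\eta/\gamma=R^2/D$. ∎

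**Lemma 4.** Subtracting (4) from (5) gives
$$\zeta_i=(1-\beta)\zeta_{i-1}+\tau RN^{-1/2}w_i^{c},\qquad\xi_i=(1-\beta)\xi_{i-1}+\tau RN^{-3/2}w_i^{y},$$
where $w_i^c,w_i^y$ are the quantizers' noise vectors. Since $\tau^2=1-(1-\beta)^2$, both sequences are stationary.

We have $\tau^2\ge\beta$, $\gamma\le\beta$ and $\gamma N=96\beta$. The two loads in step $i$ are therefore at most
$$\frac{2\beta N}{R^2}\big(\|p_{i-1}\|^2+\|\zeta_{i-1}\|^2\big)\quad\text{and}\quad\frac{3\beta N}{R^2}\big(96^2\|p_i\|^2+96^2\|\zeta_i\|^2+N^2\|\xi_{i-1}\|^2\big).$$
Summing proves the bound. ∎

## Appendix D: Proofs of Lemma 5 and Theorem 1

**Lemma 5.** The parameters satisfy $N\ge100$, $RN^{-3/2}=\theta M$ and $k\theta\le CQ^2$. Since $1/\theta\le1000Z$, we also have $k\le Cd^{5/2}/\delta$. The stage takes at most $k(P+1)$ rounds and $CdN$ bits. These are within the stated bounds.

*An ideal process.* Ignore the bit cap for now. Define a process that follows Algorithm 1 with two changes. Its quantizers are ideal. It still computes $\hat g_i$, but it uses $g_i=\nabla F_M(y_i)+Gw_i'$.

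In this process, $y_i$ depends only on $w_1',\dots,w_{i-1}'$. By Lemma 4, $\xi_i$ is independent of $y_i$ and has law $\theta M\mathcal G$. Lemma 2 therefore applies conditionally on $y_i$. Since $(4\theta)^{J+1}\le\theta/Z$, it gives
$$\mathbb E\|\hat g_i-\nabla F_M(y_i)\|\le2G\theta/Z.\tag{7}$$

*Coupling.* Couple the real and ideal processes one draw at a time, using a maximal coupling while their histories agree. The $2k$ quantizer outputs cause a first disagreement with total probability at most $\delta/3$.

Given a common history, the two laws of $g_i$ are Gaussians with covariance $G^2I/d$. Their total variation distance is at most $\sqrt d\,\|\hat g_i-\nabla F_M(y_i)\|/(2G)$. The probability that the first disagreement occurs at $g_i$ is at most the expectation of this quantity *in the ideal process*. By (7), these probabilities sum to at most
$$k\sqrt d\,\theta/Z\le CQ^2\delta/d\le\delta/3.$$

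*Success of the ideal process.* Consider the event that, for all $i$,
$$\|w_i'\|\le2,\qquad\|\zeta_i\|\le2RN^{-1/2},\qquad\|\xi_i\|\le2RN^{-3/2},$$
and that $-\sum_i\langle w_i',z_i-x^*\rangle\le2R\sqrt k$. Each norm bound fails with probability at most $e^{-d/2}$. So does the last bound, because its summands are conditionally centered Gaussians with variance at most $4R^2/d$. The event thus fails with probability at most $(3k+3)e^{-d/2}\le\delta/3$.

On this event, $\|g_i\|\le3G$. Since $\eta G\sqrt k\le R/3$, we get $\mathcal E\le2R^2+\frac43R^2\le4R^2$. Lemma 3 then gives
$$F(\bar y)-F^*\le D/8,\qquad\beta\sum_i\|p_i\|^2\le12R^2.\tag{8}$$
Also $\|\hat x-\bar y\|\le2\theta M\le M/500$, so (S2) gives $F(\hat x)-F^*\le D/2$.

By (8) and Lemma 4, the total load is at most $CN$. When the processes agree, Lemma 1 bounds the real message lengths by $CdN+Ck\ln(d/\delta)$ in total. This is $O(dN)$, because $k\le CQ^2+3N$ and $Q^2\ln(d/\delta)\le d$. With a large enough constant, the cap is not reached. ∎

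**Theorem 1.** Run $S$ stages with $D=\Delta,\Delta/2,\dots$, each with failure probability $\delta/S$. Let $o=y_0$ be the previous output, initially $0$. Take
$$R=\sqrt{2D/\mu},\qquad M=\sqrt{D/(64L)},\qquad G=5LR.$$
Suppose the earlier stages succeeded, so that $F(y_0)-F^*\le D$. Strong convexity gives (S1). Smoothness gives
$$F(x+v)\le F(x)+\|\nabla F(x)\|^2/(2L)+L\|v\|^2,$$
and (S2) follows from $\|\nabla F(x)\|^2\le2L[F(x)-F^*]$. Condition (S3) follows from $\|\nabla F(y+Mw)\|\le LR(3+\|w\|)$ and $\mathbb E\|w\|^4\le3$.

Finally, $R/M=\sqrt{128\kappa}$, $GR/D=10\kappa$ and $G^2\ge L\epsilon$. Summing the bounds of Lemma 5 proves the theorem. ∎

## Appendix E: Proof of Theorem 2

Put $K=\sqrt{\kappa-1}$.

Suppose first that $K<300$. Take $F=\frac\mu2\|x-x^*\|^2$, with $x^*$ uniform in the ball of radius $\sqrt{2\Delta/\mu}$. For each seed, a protocol of cost $B$ has at most $2^{B+1}$ outputs. It succeeds with probability at most $2^{B+1}(\epsilon/\Delta)^{d/2}$, which proves the claim in this case.

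From now on, $K\ge300$.

### 1) The hard function

Set
$$n=\lfloor(K/300)^{2/3}\rfloor,\quad S=1+\Big\lfloor\log_{256}\frac\Delta{3\epsilon}\Big\rfloor,\quad\alpha=\frac1{4K\sqrt n},\quad R_s=16^{1-s}R,$$
where $R$ is chosen below. The hypotheses give $nS\le d/2$.

Let $v_1,\dots,v_{nS}$ be uniformly random orthonormal vectors, and write $v_{s,j}=v_{(s-1)n+j}$. Define
$$m_s=\sum_{r<s}\frac{R_r}{\sqrt n}\sum_{j=1}^nv_{r,j},\qquad\Omega=\{w:\|w\|\le1,\ |\langle w,v_i\rangle|\le\alpha\ \text{for all }i\},$$
and let $\omega(x)=\max_{w\in\Omega}\langle w,x\rangle$. For $r<s$, the coefficients of $m_s-m_r$ sum to at most $2\sqrt nR_r$. We have
$$\tfrac12\|m_s-m_r\|^2\le R_r^2,\qquad\omega(m_s-m_r)\le R_r/(2K).\tag{9}$$

For $1\le s\le S$, a *piece of scale $s$* is a function $\frac12\|u-m_s\|^2+R_s^2b(u)$, where $b$ is one of
$$\underbrace{5-\frac jn-\frac{6\sqrt n}{R_s}\langle v_{s,j},u\rangle}_{\text{link }(s,j),\ 1\le j\le n},\qquad\underbrace{\frac K{R_s}\,\omega(u-m_s)-2}_{\text{wall}},\qquad\underbrace{-1}_{\text{floor}}.$$
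Let $h$ be the maximum of all pieces, and define
$$f(y)=\min_u\Big\{h(u)+\frac{K^2}2\|y-u\|^2\Big\}.$$

The function $h$ is 1-strongly convex. Its Moreau envelope $f$ is therefore $K^2$-smooth and $K^2/(1+K^2)$-strongly convex, so its condition number is $\kappa$. Also $f\le h$ and $\min f=\min h$.

By (9), $h(m_{S+1})\le0$ and $h(0)\le6R^2$. The floor of scale 1 gives $h\ge-R^2$. Hence
$$\min f\le0,\qquad f(0)-\min f\le7R^2.\tag{10}$$
Take $F=(L/K^2)f$, and choose $R$ so that $7LR^2/K^2=\Delta$. Then $F$ satisfies Assumption 2.

### 2) What a query reveals

Fix a *level* $\ell=(s-1)n+j$ with $1\le j\le n$. Let $x^\perp$ denote the component of $x$ orthogonal to $v_1,\dots,v_\ell$. Define $\Omega_\ell$ and $\omega_\ell$ by imposing only the constraints with $i\le\ell$. Then
$$\omega_\ell(x)\ge\max\{\omega(x),\|x^\perp\|\}.$$
The second bound in (9) also holds for $\omega_\ell(m_s-m_r)$ when $r<s$.

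Let $h_\ell$ be the maximum of the first $\ell$ links and of the walls and floors of scales at most $s$, with $\omega_\ell$ in place of $\omega$. Let $f_\ell$ be its envelope. It depends only on $v_1,\dots,v_\ell$.

**Lemma 6.** Suppose that $y$ satisfies

- (a) $\langle y,v_\ell\rangle\le\|y^\perp\|$, and
- (b) $|\langle y,v_i\rangle|\le\alpha\|y^\perp\|$ for all $i>\ell$.

Then $\nabla f(y)=\nabla f_\ell(y)$ and $f(y)=f_\ell(y)\ge3R_s^2$.

*Proof.* Let $u$ attain the minimum defining $f_\ell(y)$. Then $K^2(y-u)$ is a convex combination of subgradients of the active pieces. For a link, a wall and a floor of scale $r$, these subgradients are
$$u-m_r-6\sqrt nR_rv_{r,j'},\qquad u-m_r+KR_rw_r,\qquad u-m_r,\tag{11}$$
where $w_r\in\Omega_\ell$ attains $\omega_\ell(u-m_r)$.

Let $E=\operatorname{span}(v_1,\dots,v_\ell,y)$. Reflection in $E$ preserves $h_\ell$ and $y$, so $u\in E$ by uniqueness. Projecting the convex combination onto $E$, we may assume that each $w_r\in E$. By (b), every $x\in E$ satisfies $|\langle x,v_i\rangle|\le\alpha\|x^\perp\|$ for $i>\ell$. In particular, $w_r\in\Omega$.

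Put
$$H=\frac{h_\ell(u)-\frac12\|u-m_s\|^2}{R_s^2},\qquad H_0=5-\frac{j+1/2}n\ge\frac72.$$
The wall of scale $s$ gives
$$\|u^\perp\|\le\omega_\ell(u-m_s)\le(H+2)R_s/K.\tag{12}$$

*Step 1: $H\ge H_0$.* Suppose not. Link $(s,j)$ then gives
$$\langle u,v_\ell\rangle>\frac{R_s}{12n^{3/2}}\ge\frac{25R_s}K,$$
and the right side of (12) is at most $7R_s/K$. For $r<s$, the triangle inequality gives
$$\frac K{R_r}\,\omega_\ell(u-m_r)\le\frac7{16}+\frac12<1.$$
Each earlier wall is thus strictly below its floor, and is inactive.

The points $m_r$ with $r\le s$ lie in $\operatorname{span}(v_1,\dots,v_{\ell-1})$. Using (11) and $6\sqrt n\le K$, we obtain
$$\|y^\perp\|\le(1+K^{-2})\|u^\perp\|+\frac{R_s}K\le\frac{15R_s}K,\qquad\langle y,v_\ell\rangle\ge\langle u,v_\ell\rangle-\frac{R_s}K\ge\frac{24R_s}K.$$
This contradicts (a).

*Step 2: $h(u)\le h_\ell(u)$.* Since $\omega\le\omega_\ell$, only the omitted pieces need checking. For $i>\ell$, (12) and $H\ge2$ give
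$$\frac{6\sqrt n}{R_s}|\langle u,v_i\rangle|\le\frac{3(H+2)}{2K^2}\le\frac H{50n}.\tag{13}$$
An omitted link of scale $s$ therefore has
$$b(u)\le H_0-\frac1{2n}+\frac H{50n}\le H,$$
where we used $H\ge H_0$ and $H_0\le5$.

Now consider a scale $r>s$. The links $(s,j')$ with $j'\le j$ give $-\langle u,v_{s,j'}\rangle\le HR_s/(6\sqrt n)$. Combining this with (9) and (13),
$$\tfrac12\|u-m_r\|^2-\tfrac12\|u-m_s\|^2=\tfrac12\|m_r-m_s\|^2-\langle u,m_r-m_s\rangle\le R_s^2\Big(1+\frac H6+\frac H{50}\Big).$$
It remains to bound $R_r^2b(u)/R_s^2$.

- For a link, it is at most $5/256+H/50$, by (13).
- For the wall, it is at most $(H+5/2)/16$, by (9) and (12).
- For the floor, it is negative.

Each of these is at most $H/8$. Since $1+H/6+H/50+H/8\le H$, every piece of scale $r$ is at most $h_\ell(u)$.

*Step 3: conclusion.* In each active wall, replace $\omega_\ell(\cdot-m_r)$ by $\langle w_r,\cdot-m_r\rangle$. Average the active pieces with the weights of the convex combination above. The result is a convex quadratic $q$ with $q(u)=h_\ell(u)$ and $\nabla q(u)=K^2(y-u)$.

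Since $w_r\in\Omega$, we have $q\le h$ everywhere. Step 2 then gives $q(u)=h(u)$, so $K^2(y-u)\in\partial h(u)$. Hence $u$ also attains the minimum defining $f(y)$, and the two envelopes have the same value and gradient at $y$. Finally, $f(y)\ge h(u)\ge HR_s^2\ge3R_s^2$. ∎

### 3) Each direction costs $d/10$ bits

Consider a protocol of cost $B<nSd/10$, and fix all its randomness. Treat the output $x_T$ as a final query. Let $B_t$ be the number of bits sent before query $t$, and put
$$\ell_t=1+\lfloor10B_t/d\rfloor\le nS.$$
Run the protocol in a modified experiment in which query $t$ is answered using $(L/K^2)f_{\ell_t}$. We show that, with high probability, every query satisfies (a) and (b) at its own level.

We use the spherical cap bound $\Pr[\langle v,e\rangle\ge a]\le e^{-d'a^2/2}$, where $e$ is a unit vector and $v$ is uniform on the unit sphere of $\mathbb R^{d'}$. Below, $d'\ge d/2$.

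*Condition (b).* Levels never decrease. Hence the event $\{\ell_t=\ell\}$, and the query $x_t$ on that event, are determined by $v_1,\dots,v_\ell$. Each later $v_i$ is uniform on the unit sphere of their orthogonal complement. So (b) fails for some query with probability at most $(T+1)d\,e^{-\alpha^2d/4}$.

*Condition (a).* Fix $\ell$ and condition on $v_1,\dots,v_{\ell-1}$. This determines the transcript before the first query of level at least $\ell$. By the prefix-free property, a query of level $\ell$ is determined by its round number and by the fewer than $d/10$ bits sent since then. It therefore belongs to a set of at most $(T+1)2^{d/10+1}$ points that does not depend on $v_\ell$.

For a fixed point, (a) fails only if $v_\ell$ has correlation above $1/\sqrt2$ with the component of that point orthogonal to $v_1,\dots,v_{\ell-1}$. This has probability at most $e^{-d/8}$. Summing over points and levels, (a) fails for some query with probability at most $(T+1)d\,e^{-d/20}$.

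Since $\alpha^2\ge c\kappa^{-4/3}$, the hypothesis on $d$ makes the two failure probabilities sum to at most $1/3$. Outside these events, Lemma 6 and induction on $t$ show that the modified run equals the true run on $F$. By Lemma 6 and (10),
$$F(x_T)-F^*\ge\frac{3LR_S^2}{K^2}=\frac37\,256^{1-S}\Delta>\epsilon.$$

Averaging over the protocol's randomness, there is a choice of the $v_i$ on which it succeeds with probability at most $1/3$. Therefore
$$B^*(T,\epsilon)\ge nSd/10\ge c\,d\kappa^{1/3}\ln(\Delta/\epsilon).\qquad∎$$

## Appendix F: Proofs of Theorems 4 and 5

**Theorem 4, upper bound.** Keep $o=0$ and $R$ fixed, and halve $D$ from stage to stage.

- In the Lipschitz case, start from $D=GR$ and take $M=D/(32G)$. Condition (S2) follows from $G\|v\|\le\frac{GM}2(1+\|v\|^2/M^2)$.
- In the smooth case, start from $D=LR^2/2$ and take $M=\sqrt{D/(64L)}$. Condition (S2) and the gradient bound follow as in Appendix D.

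The point $\bar y$ lies in the convex hull of $y_0$ and the ball of radius $R$. The displacements $M/500$ sum to less than $R$ over all stages. Hence $\|y_0\|\le2R$ holds as long as the stages succeed.

There are $O(\log K)$ stages, and $Q\le CK^2$ in each. The ratios $R/M$ grow geometrically up to $O(K)$. Apply Lemma 5 with $J=\lceil\ln d\rceil$ and $\delta=c/\log K$. The costs sum to $O(dK^{2/3})$.

**Theorem 4, lower bound.** Use Appendix E with the present $K$ and $R$ and with $S=1$. Delete the term $\frac12\|u\|^2$, which is common to all pieces, and delete it from the definition of $H$ as well. This removes $u-m_r$ from (11), and all estimates in Lemma 6 remain valid.

The envelope $f$ is now convex, $K^2$-smooth and $KR$-Lipschitz. It attains its minimum $-R^2$ at $m_2$, which has norm $R$. Thus $F=\epsilon f/R^2$ belongs to the relevant class. By part 3 of Appendix E, a protocol of cost below $nd/10$ has error at least $4\epsilon$ with probability at least $2/3$ on some instance. ∎

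**Theorem 5.** The function $F$ is $G$-Lipschitz. Use the Lipschitz stages above with $N=3R/M\ge96$, and stop once the error bound is at most $\epsilon/10$. By (3), $k=O(N^2)$.

Replace lines 2 and 3 of Algorithm 1 by a third message $\mathcal Q_M[-\xi_i]$. The server broadcasts the single point $\tilde y_i+\mathcal Q_M[-\xi_i]$. The worker uses the stochastic subgradient at that point as $g_i$.

First suppose that the quantizers are ideal and that there is no cap. The broadcast point is then $y_i+Mw$ with a fresh $w\sim\mathcal G$. So $g_i$ is conditionally unbiased for $\nabla F_M(y_i)$, and
$$\mathbb E\mathcal E\le2\eta^2kG^2\le R^2.$$
If $\mathbb E[F(y_0)-F^*]\le D$, Lemma 3 shows that (8) holds in expectation. Lemma 4 gives $\mathbb E\|\hat x-\bar y\|^2\le R^2/N^3\le M^2$. Condition (S2) then gives $\mathbb E[F(\hat x)-F^*]\le D/2$.

By Lemma 4, the expected load of the messages (5) is $O(N)$. The expected load of the third messages is $kR^2/(N^3M^2)=O(N)$. Summing the geometric series over the stages gives $O(K^2)$ rounds and messages, expected load $O(K)$, and expected final error at most $\epsilon/10$.

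By Markov's inequality, with probability at least $8/10$, the error is at most $\epsilon$ and the load is at most ten times its bound. Now use Lemma 1 with accuracy $c/K^2$. The real and ideal runs can be coupled to agree with probability at least $9/10$. When all these events hold, the messages have total length $O(dK+K^2\log K)$. Capping the protocol at this length leaves a success probability of at least $7/10$. ∎
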